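# Smoothness of the Training Loss Decides the Cost of Metric-Optimized Example Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box test metric can be optimized by weighting the training examples, retraining, and tuning the weights on a validation score. Optimal weights are known to exist for concave and fractional functions of $K$ convex risks, but the known global guarantees for this procedure use exponentially many retrainings. We determine when that cost is necessary, for linear models with any piecewise smooth convex loss. If the loss has a continuous second derivative (squared, logistic), the score has no spurious local optimum. At fixed accuracy and conditioning, $\tilde O(K^2)$ retrainings then find a near-optimal model from noisy scores alone. If only the first derivative is continuous (Huber), every method that sees only scores needs $e^{\Omega(K)}$ retrainings, yet polynomially many suffice once the $K$ training risks are also recorded. If the loss has a kink (hinge, absolute), $e^{\Omega(K)}$ retrainings are needed even then. The upper bounds hold for general smooth strongly convex risks, in any dimension and under model misspecification.

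## 1 Introduction

Metric-optimized example weights (MOEW), proposed by Zhao et al. (2019), adapt a standard training procedure to a test metric that may be known only through its values. One chooses weights for the examples, trains a model, scores it on validation data, and repeats. Zhao et al. prove that for two broad families of metrics, some weighting yields the best model in the class. They also prove that exhaustive search over the weights generalizes. In practice they use Bayesian optimization, because the score may have several local optima.

This leaves open whether the optimal weights can be found at reasonable cost. Each candidate costs a full training run, and exhaustive search needs exponentially many candidates. We answer the question for these two families of metrics. The answer depends on how many continuous derivatives the training loss has.

As an example, take a ridge-regularized linear regression on data from $K$ sources. The model will serve several test populations, each an undisclosed mixture of the sources with its own target risk. The metric is the worst shortfall from a target.

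- With the squared loss, a simple local search finds near-optimal weights in polynomially many retrainings.
- With the Huber loss, no black-box hyperparameter optimizer can do so in the worst case. The difficulty disappears if one logs the training risk of each source.
- With the absolute loss, even complete knowledge of the training data does not remove the exponential cost.

The positive results come from one observation. A subgradient of the metric with respect to the risks is, up to sign and scale, itself a valid weight vector. Adding it to the current weights improves the metric at a rate proportional to the current suboptimality. The negative results show that a single jump in the first or second derivative of the loss is enough to hide all improving directions.

## 2 Related Work

Our problem has two difficulties: the metric is unknown, and it can be evaluated only at minimizers of a weighted loss.

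On the first, reductions to cost-sensitive learning are efficient when the metric has a known closed form (Narasimhan et al., 2015, 2022; Agarwal et al., 2018). For unknown metrics, Jiang et al. (2020) model the metric as a monotone function of $K$ convex surrogates, as we do, and prove convergence to stationary points. Hiranandani et al. (2021) obtain global guarantees for smooth concave functions of the confusion matrix, using randomized classifiers and an accurate class-probability model. Both methods evaluate the metric at perturbed models that weighted training does not produce.

On the second, Zhao et al. (2019) and Mansour et al. (2021) obtain global guarantees from an exponentially large cover of the weights. Mansour et al. treat a test distribution close to a mixture of the sources, and offer a gradient method as a heuristic. Roy et al. (2023) reach stationary points for general smooth preferences over a Pareto set. For arbitrary validation objectives the problem is NP-hard (Streeter, 2019). It becomes convex when the model class contains the Bayes predictors and there is no covariate shift (Thudi et al., 2025), whereas Zhao et al. find weighting most useful for models of limited capacity. Results on hidden convexity (Fatkhullin et al., 2024) need an invertible map onto a convex set. The map from weights to risks need not be injective or have convex range.

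We use several existing ideas. Theorem 2 is a gradient domination inequality, in the spirit of those for policy gradients (Agarwal et al., 2021). Averaging gradients over a small neighborhood goes back to Goldstein (1977) and Gupal (1977). Inducing a desired response by dual ascent follows Roth et al. (2016). They induce targets throughout a convex set, while we can only induce targets near a curved and possibly degenerate Pareto front. Our lower bounds hide a random direction by concentration, a standard device in oracle complexity (Nemirovski and Yudin, 1983; Kornowski and Shamir, 2021).

## 3 Weight Optimization by Retraining

### 3.1 Overview

Let $\phi_1,\dots,\phi_K:\mathbb R^D\to\mathbb R$ be the convex risks of $K$ groups of training examples, which may overlap. Let $\Delta$ be the probability simplex in $\mathbb R^K$. For nonzero $a\ge0$ define

$$\mathcal L_a=\sum_k a_k\phi_k,\qquad \theta(a)=\arg\min_\theta \mathcal L_a(\theta),\qquad z(a)=\phi(\theta(a))\in\mathbb R^K .$$

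Rescaling $a$ does not change the model. The test metric is $M(\theta)=\Psi(\phi(\theta))$, where $\Psi$ is unknown and larger values are better. We write

$$f=-\Psi,\qquad F(a)=f(z(a)),\qquad \operatorname{gap}(\alpha)=\sup_\theta M(\theta)-M(\theta(\alpha)).$$

The supremum is over all models on which the metric is defined.

A *tuner* is a randomized algorithm that adaptively submits weights $\alpha\in\Delta$. Each submission is one retraining, with all other hyperparameters fixed.

- A *score-only* tuner receives $M(\theta(\alpha))$. Grid search and Bayesian optimization are of this kind.
- A *loss-aware* tuner also receives the training risks $z(\alpha)$.

Each reported number may carry an adversarial error of at most $\tau$, the *tolerance*. This accounts for a finite validation set and for small departures of the metric from the form $\Psi\circ\phi$. Given $\varepsilon\in(0,1]$, the tuner must output $\hat\alpha$ with $\operatorname{gap}(\hat\alpha)\le\varepsilon$, with probability at least $2/3$.

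### 3.2 Function Classes for the Metric and the Loss

**Metrics.** We use quantitative versions of the two families in Theorem 1 of Zhao et al. Fix $\nu\in(0,1]$. The function $\Psi$ is defined on an open box $Z$, possibly $\mathbb R^K$, containing all points within $\ell_\infty$-distance $\nu$ of $z(\Delta)$. It is nonincreasing in each coordinate and $1$-Lipschitz in $\ell_\infty$, and one of the following holds:

1. $\Psi$ is concave.
2. $\Psi=P/Q$, with $P\ge0$ concave, $Q>0$ convex, and $\inf Q\ge\nu\sup Q$.

We call such a metric *admissible*. It is *smooth* if $\nabla\Psi$ is also $(1/\nu)$-Lipschitz from $\ell_\infty$ to $\ell_1$. The negative risk on an unknown mixture of the groups is smooth. The negative worst-group risk is admissible but not smooth.

**Losses.** For the classification in Theorem 1 we take

$$\phi_k(\theta)=\mathbb E_{(x,y)\sim P_k}\,\ell(\langle\theta,x\rangle-y)+\tfrac\lambda2\|\theta\|^2,\qquad \|x\|\le1,\quad |y|\le Y,\quad \lambda\in(0,1]. \tag{1}$$

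If $b_k$ is the density of $P_k$ with respect to the training distribution, then $\alpha$ assigns the example weights $\sum_k\alpha_kb_k(x,y)$. Margin classification is the case $y=0$, with the class label absorbed into $x$.

The loss $\ell$ is convex and *piecewise smooth*: away from finitely many breakpoints it is $C^3$, with bounded second and third derivatives. The constant $Y$ exceeds the absolute value of every breakpoint by at least $1$. Unspecified constants may depend on $\ell$ and $Y$, but never on $D$.

### 3.3 Local Optimization of the Weights

Both of our tuners repeatedly add a little weight to whichever group helps most, as measured on average over a small cube of weights. Below, $\xi$ is uniform on $[0,1]^K$, and $\xi^{k,b}$ is $\xi$ with coordinate $k$ set to $b$. Parameters are fixed in the appendix.

> **Algorithm 1: Get increment $u$**, given noisy values of a function $\Phi$
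>
> 1. Set $u\leftarrow0$.
> 2. Repeat $n$ times:
>    - For each $k$, average $m$ independent samples of $[\Phi(u+\delta\xi^{k,1})-\Phi(u+\delta\xi^{k,0})]/\delta$.
>    - Add $r/n$ to the coordinate of $u$ with the smallest average.
> 3. Return $u$.

The loss-aware tuner first replaces the map $z$ by an affine one. It uses

$$\Delta_\gamma=\{\alpha\in\Delta:\alpha_k\ge\gamma/K\text{ for all }k\},\qquad f_\gamma(z)=(1-\gamma)f(z)+\frac\gamma K\sum_k z_k .$$

It also uses a routine $\mathrm{Induce}(\tilde z,\Gamma)$, which maximizes the concave function $\alpha\mapsto\alpha\cdot(z(\alpha)-\tilde z)$ over $\Gamma$ by Frank–Wolfe steps. The gradient of this function is $z(\alpha)-\tilde z$, so each step costs one retraining.

> **Algorithm 2: Get near-optimal $\hat\alpha$**
>
> 1. Start from uniform weights $\alpha$.
> 2. Repeat for $T$ rounds, using one of two updates:
>    - *Score-only.* Run Algorithm 1 on $\Phi(u)=F(\alpha+u)$. Set $\alpha\leftarrow(\alpha+u)/\|\alpha+u\|_1$.
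>    - *Loss-aware.* Estimate an affine map $\tilde z(u)$ from finite differences of $z$ near $\alpha$. Run Algorithm 1 on $\Phi(u)=f_\gamma(\tilde z(u))$, reading $f(\tilde z(u))$ from the score of $\mathrm{Induce}(\tilde z(u),\Delta)$. Set $\alpha\leftarrow\mathrm{Induce}(\tilde z(u),\Delta_\gamma)$.
> 3. Return the iterate $\alpha$ with the best score.

## 4 Theoretical Analysis

We first state the classification, and then the more general results behind it. Proofs are in the appendix.

### 4.1 Classification of Training Losses

Call a tuning problem *polynomial* if some tuner solves it with both the number of retrainings and $1/\tau$ bounded by a polynomial in $K,1/\lambda,1/\nu,1/\varepsilon$. Call it *exponential* if every tuner needs $e^{\Omega(K)}$ retrainings, even when $\tau=0$ and $1/\lambda,1/\nu,1/\varepsilon=O(K^2)$.

**Theorem 1.** *For every piecewise smooth convex loss $\ell$, tuning the weights of (1) has the following complexity.*

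| Training loss | Score-only, smooth metrics | Score-only, admissible metrics | Loss-aware, admissible metrics |
|---|---|---|---|
| $C^2$ (squared, logistic) | polynomial | polynomial | polynomial |
| $C^1$ but not $C^2$ (Huber) | polynomial | exponential | polynomial |
| not $C^1$ (hinge, absolute, pinball) | exponential | exponential | exponential |

Thus scores alone suffice for all admissible metrics exactly when $\ell$ is $C^2$. Scores and training risks together suffice exactly when $\ell$ is $C^1$.

### 4.2 Global Optimality of Local Search

The positive results do not need the form (1). We use the following assumptions.

**(A)** Each $\phi_k$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\|\nabla\phi_k(\theta(\alpha))\|\le G$ for all $\alpha\in\Delta$, and the metric is admissible.

**(B)** Each $\phi_k$ has an $L'$-Lipschitz Hessian.

**(C)** The metric is smooth.

Let $\kappa\ge2$ be an upper bound on $1/\mu,L,G,1/\nu$, and on $L'$ when (B) is assumed.

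**Theorem 2.** *Assume (A) and (B). For every $\alpha\in\Delta$ there is $\beta\in\Delta$ such that*

$$\frac{d}{dt}\,M\big(\theta((1-t)\alpha+t\beta)\big)\Big|_{t=0^+}\ \ge\ \frac{2\mu\nu}{L}\,\operatorname{gap}(\alpha).$$

*In particular, every local maximum of the score is optimal among all models.*

*If (C) also holds, repeatedly move to the best-scoring of the $K$ candidates $(1-\eta)\alpha+\eta e_k$. For a suitable $\eta$, this reaches gap at most $\varepsilon$ in $O(\kappa^{13}\varepsilon^{-1}\log(\kappa/\varepsilon))$ batches, with tolerance $(\varepsilon/\kappa)^{O(1)}$.*

When the test distribution is an unknown mixture of the sources, this replaces an exponential cover by a number of retrainings linear in $K$.

For a nonsmooth metric, the existence of an improving direction does not mean that one can be found. The next theorem gives conditions under which it can.

**Theorem 3.** *Assume (A).*

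*(a) If (B) or (C) holds, score-only Algorithm 2 succeeds with $K^2\log(2K)\,(\kappa/\varepsilon)^{O(1)}$ retrainings and tolerance $(\varepsilon/\kappa)^{O(1)}/K$.*

*(b) With no further assumption, loss-aware Algorithm 2 succeeds with $(K\kappa/\varepsilon)^{O(1)}$ retrainings and tolerance $(K\kappa/\varepsilon)^{-O(1)}$.*

The output is one deterministic model, produced by ordinary weighted training. No rank or conditioning assumption is placed on the gradients of the groups.

### 4.3 Lower Bounds

**Theorem 4.** *Let $\ell$ be a piecewise smooth convex loss that is not $C^2$. There is $c>0$ such that the following holds for all large $K$ and all $\lambda\in[0,c/K]$. In each case below, every tuner that uses at most $e^{cK}$ retrainings with exact feedback has, on some instance of (1), $\operatorname{gap}(\hat\alpha)>\varepsilon$ with probability at least $0.9$.*

*(a) $\ell$ is $C^1$, the tuner is score-only, the metric is concave, and $\varepsilon=c$.*

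*(b) $\ell$ is not $C^1$, the tuner is loss-aware and also sees the trained models, the metric is the negative risk on an unknown mixture of the groups, and $\varepsilon=c/K^2$.*

*(c) $\ell$ is not $C^1$, the tuner knows $P_1,\dots,P_K$, the metric is the negative worst risk over an unknown subset of the groups, and $\varepsilon=c/K^2$.*

*All these metrics are admissible with $\nu=1$. For the hinge loss, (b) and (c) also hold with $y=0$, that is, for the standard linear SVM.*

Part (a) shows that Theorem 3(a) needs one of (B) and (C). The gradient of the score is a product of two factors, one from training and one from the metric. Averaging over a small cube copes with a discontinuity in either factor. When both are discontinuous, their correlation can cancel the signal exactly.

### 4.4 Generalization and Unregularized Metrics

**Corollary 1.** *In (1), let $\ell$ be $C^1$. Let the metric be a $1$-Lipschitz function, in $\ell_\infty$, of the risks on $J_0$ mixtures of the groups. Estimate each risk from $N$ IID validation examples. Then $N=\operatorname{poly}(K,1/\lambda,1/\tau)\log(2J_0)$ suffices for the scores of all $\alpha\in\Delta$ to be accurate within $\tau$, with probability $0.99$.*

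So in the polynomial cases, one validation set of size independent of $D$ serves the whole search.

A test metric usually omits the ridge term in (1). It is then enough to subtract that term from the score.

**Corollary 2.** *Let $\bar M$ be a concave, nonincreasing function of the unregularized risks that is $1$-Lipschitz in $\ell_\infty$ on $\mathbb R^K$. For $W\ge1$, set $\lambda=\varepsilon/W^2$, add a group with $x=0$, and use the score $\bar M(\theta)-\frac\lambda2\|\theta\|^2$. With $\operatorname{poly}(K,W,1/\varepsilon)$ retrainings, Algorithm 2 returns, with probability at least $2/3$, a model satisfying*

$$\bar M(\theta(\hat\alpha))\ge\max_{\|\theta\|\le W}\bar M(\theta)-2\varepsilon .$$

*The score-only version suffices if $\ell$ is $C^2$, and the loss-aware version if $\ell$ is $C^1$.*

## 5 Conclusions

For concave and fractional metrics of the group risks, the smoothness of the training loss decides whether optimal example weights can be found efficiently. The results favor twice differentiable losses and local search. They also show that recording group training risks, which costs almost nothing, can save exponentially many retrainings.

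Three limitations remain. As in the existence theorem of Zhao et al., the metric must be a function of convex risks, so metrics such as precision are covered only when they are within the tolerance of such a function. We have not optimized the degrees of the polynomials, which are large in $\kappa$. Finally, the lower bounds are worst-case, and except for the hinge loss they use real-valued labels.

## A Appendix

Weights and subgradients of $f$ are measured in $\ell_1$, risk vectors in $\ell_\infty$, and $K\times K$ matrices by their largest absolute entry. Models carry the Euclidean norm. We write $J(a)$ for the matrix with columns $\nabla\phi_k(\theta(a))$, so that $J(a)a=0$. Set $\Lambda=2\kappa^3$.

### A.1 Two Lemmas

**Lemma 1.** *Assume (A), and consider $a\ge0$ with $1\le\|a\|_1\le2$.*

*(a) $\theta(a)$ is $\kappa^2$-Lipschitz and $z(a)$ is $\kappa^3$-Lipschitz. In particular, $z(\Delta)$ has diameter at most $\Lambda$.*

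*(b) The function $a\cdot z(a)$ is concave with gradient $z(a)$. Some $z^*\in z(\Delta)$ satisfies $\Psi(z^*)=\sup_\theta M(\theta)$.*

*(c) Wherever $z$ is differentiable, the matrix $A(a)=-Dz(a)$ satisfies*

$$\beta^\top A(a)\beta\ \ge\ \frac{2\mu}{L\|a\|_1}\big(\beta\cdot(z(a)-z^*)\big)_+\qquad\text{for all }\beta\in\Delta .$$

*(d) Under (B), $A(a)$ exists everywhere, is $3\kappa^7$-Lipschitz, and satisfies $A(a)a=0$.*

*Proof.* (a) We have $\nabla\mathcal L_{a'}(\theta(a))=J(a)(a'-a)$, and $\mathcal L_{a'}$ is $\mu$-strongly convex. Hence $\|\theta(a)-\theta(a')\|\le(G/\mu)\|a-a'\|_1$. By convexity, each $\phi_k$ changes by at most $G\|\theta(a)-\theta(a')\|$.

(b) The function $a\cdot z(a)=\min_\theta\mathcal L_a(\theta)$ is concave, and $z(a)$ is a continuous supergradient, hence its gradient. Given any $\theta$, let $\alpha$ maximize $\alpha\cdot(z(\alpha)-\phi(\theta))$ over $\Delta$. First-order optimality gives

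$$\max_k\,(z(\alpha)-\phi(\theta))_k\le\alpha\cdot(z(\alpha)-\phi(\theta))\le0 .$$

So every model is dominated by a trained one. Monotonicity of $\Psi$ and compactness of $z(\Delta)$ give $z^*$.

(c) Put $\theta_t=\theta(a+t\beta)$. Then $\nabla\mathcal L_a(\theta_t)=-t\nabla\mathcal L_\beta(\theta_t)$ and $\nabla\mathcal L_a(\theta_0)=0$. Convexity of $\mathcal L_\beta$ and cocoercivity of $\nabla\mathcal L_a$ give

$$\mathcal L_\beta(\theta_0)-\mathcal L_\beta(\theta_t)\ \ge\ \frac1t\langle\nabla\mathcal L_a(\theta_t),\theta_t-\theta_0\rangle\ \ge\ \frac{t\,\|\nabla\mathcal L_\beta(\theta_t)\|^2}{L\|a\|_1}.$$

Divide by $t$ and let $t\downarrow0$. Then use $\|\nabla\mathcal L_\beta(\theta_0)\|^2\ge2\mu(\mathcal L_\beta(\theta_0)-\min\mathcal L_\beta)$ and $\min\mathcal L_\beta\le\beta\cdot z^*$.

(d) The implicit function theorem gives $A=J^\top H^{-1}J$, where $H=\nabla^2\mathcal L_a(\theta(a))$. The columns of $J$ have norm at most $\kappa$ and are $\kappa^3$-Lipschitz. In operator norm, $\|H^{-1}\|\le\kappa$ and $H$ is $(\kappa+2\kappa^3)$-Lipschitz. So each entry of $A$ has Lipschitz constant at most $2\kappa^5+\kappa^4(\kappa+2\kappa^3)\le3\kappa^7$. ∎

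**Lemma 2.** *For each $z\in Z$ there is a nonempty compact convex set $\partial f(z)$ such that $f'(z;v)=\max_{g\in\partial f(z)}g\cdot v$. Its elements satisfy $g\ge0$ and $\|g\|_1\le1$. If $f(z)\ge f(z^*)$, they also satisfy*

$$g\cdot(z-z^*)\ge\nu\,(f(z)-f(z^*)). \tag{2}$$

*Proof.* For concave $\Psi$, take the usual subdifferential. For $\Psi=P/Q$, the function $h=\Psi(z)Q-P$ is convex and vanishes at $z$, and $f(z')-f(z)=h(z')/Q(z')$. Take $\partial f(z)=\partial h(z)/Q(z)$. This gives the directional derivative, and

$$g\cdot(z-z^*)\ge-\frac{h(z^*)}{Q(z)}=\frac{Q(z^*)}{Q(z)}\,(f(z)-f(z^*)).$$

In both cases, $f'(z;-e_k)\le0$ gives $g_k\ge0$, and $f'(z;\mathbf 1)\le1$ gives $\|g\|_1\le1$. ∎

We will use the following consequence. Suppose a map $\tilde z(u)$ and the composition $f\circ\tilde z$ are both differentiable at $u$, with $D\tilde z=-A$. Then

$$\nabla(f\circ\tilde z)(u)=-A^\top g\qquad\text{for every }g\in\partial f(\tilde z(u)). \tag{3}$$

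Indeed, the linear form $v\mapsto f'(\tilde z(u);-Av)$ dominates the linear form $v\mapsto-g\cdot Av$, so the two are equal.

### A.2 Proof of Theorem 2

If $\operatorname{gap}(\alpha)=0$, take $\beta=\alpha$. Otherwise (2) shows that every $g\in\partial f(z(\alpha))$ is nonzero, so $g/\|g\|_1\in\Delta$. Write $A=A(\alpha)$. Since $A\alpha=0$, the derivative of the score towards $\beta$ is $\min_g g^\top A\beta$. The minimax theorem, Lemma 1(c) and (2) give

$$\max_{\beta\in\Delta}\min_g g^\top A\beta=\min_g\max_{\beta\in\Delta}g^\top A\beta\ \ge\ \min_g\frac{g^\top Ag}{\|g\|_1}\ \ge\ \frac{2\mu}L\min_g g\cdot(z(\alpha)-z^*)\ \ge\ \frac{2\mu\nu}L\operatorname{gap}(\alpha).$$

Under (C), the derivative is linear in $\beta$, so $\beta$ can be taken to be a vertex. Also $\nabla F=-A\nabla f$ is $4\kappa^7$-Lipschitz. With $q=\kappa^{-3}\le2\mu\nu/L$, the best-scoring candidate $\alpha^+$ therefore satisfies

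$$\operatorname{gap}(\alpha^+)\le(1-q\eta)\operatorname{gap}(\alpha)+8\kappa^7\eta^2+2\tau .$$

Take $\eta=q\varepsilon/(32\kappa^7)$ and $\tau\le q\eta\varepsilon/8$. After $B$ batches the gap is at most $\Lambda e^{-q\eta B}+\varepsilon/2$. ∎

### A.3 Proof of Theorem 3

Set $\omega=\varepsilon/(8\kappa^3)$. For a radius $0<r\le\omega/\Lambda$, define

$$\delta=\frac{\omega r}{8\Lambda K},\qquad n=\Big\lceil\frac{64\Lambda^2K}{\omega^2}\Big\rceil,\qquad U=\{u\ge0:\|u\|_1\le2r\}.$$

**Lemma 3.** *Let $\Phi:U\to\mathbb R$ be $\Lambda$-Lipschitz, and let $z_0\in\mathbb R^K$. Suppose that, outside a null set, $\nabla\Phi(u)=-A_u^\top g_u$ with $g_u\ge0$ and $\|g_u\|_1\le1$, and that:*

*(i) $g_u\cdot(z_0-z^*)\ge3\kappa^2\omega$;*

*(ii) $\beta^\top A_u\beta\ge\kappa^{-2}\beta\cdot(z_0-z^*)-\omega$ for all $\beta\in\Delta$;*

*(iii) on each cube of side $\delta$, the oscillations of $g_u$ and $A_u$ have product at most $\omega$.*

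*Suppose $\Phi$ can be evaluated within $\omega\delta/32$. Then Algorithm 1, with $m=O((\Lambda/\omega)^2\log(nK/p))$, returns $u\in U$ with $\Phi(u)\le\Phi(0)-\omega r/4$, with probability at least $1-p$.*

*Proof.* For $u\ge0$ with $\|u\|_1\le r$, let $\Phi_\delta(u)=\mathbb E\,\Phi(u+\delta\xi)$. We first show that

$$\min_k\partial_k\Phi_\delta(u)\le-\omega. \tag{4}$$

The vector $-\nabla\Phi_\delta(u)$ lies in the closed convex hull of the values $A_v^\top g_v$ on the cube $u+[0,\delta]^K$. It therefore suffices to show that every finite convex combination $\sum_iw_iA_i^\top g_i$ of these values has a coordinate at least $\omega$.

Put $\bar g=\sum_iw_ig_i$, which is nonzero by (i), and $\beta=\bar g/\|\bar g\|_1\in\Delta$. Then

$$\sum_iw_i\,g_i^\top A_i\beta=\|\bar g\|_1\sum_iw_i\,\beta^\top A_i\beta+\sum_iw_i\,(g_i-\bar g)^\top(A_i-A_1)\beta .$$

By (ii) and (i), the first term is at least $\kappa^{-2}\bar g\cdot(z_0-z^*)-\omega\ge2\omega$. By (iii), the second is at least $-\omega$. This proves (4).

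Each exact difference quotient in Algorithm 1 lies in $[-\Lambda,\Lambda]$ and has mean $\partial_k\Phi_\delta(u)$. This formula also shows that $\partial_k\Phi_\delta$ is $(2\Lambda/\delta)$-Lipschitz. Evaluation errors change a quotient by at most $\omega/16$. By Hoeffding's inequality, all $nK$ averages are within $\omega/8$ of the true partial derivatives, with probability at least $1-p$.

On that event, each chosen coordinate has partial derivative at most $-3\omega/4$. The step length is $r/n\le\omega\delta/(8\Lambda)$, so the derivative stays at most $-\omega/2$ throughout the step. Hence $\Phi_\delta$ falls by at least $\omega r/2$ in total. Finally, $|\Phi-\Phi_\delta|\le\Lambda K\delta=\omega r/8$ at both endpoints. ∎

Now consider a round that starts at $\alpha$ with $\operatorname{gap}(\alpha)>\varepsilon/2$, and put $z_0=z(\alpha)$. If $\|z-z_0\|_\infty\le\omega$, then $z\in Z$, and (2) gives

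$$g\cdot(z_0-z^*)\ge\kappa^{-1}(\varepsilon/2-\omega)-\omega\ge4\kappa^2\omega-2\omega\qquad\text{for all }g\in\partial f(z). \tag{5}$$

**A score-only round.** Take $r=\omega/\Lambda$ and $\tau\le\omega\delta/32$. By Rademacher's theorem and (3), the function $\Phi(u)=F(\alpha+u)$ has the form required in Lemma 3, with $A_u=A(\alpha+u)$ and $g_u\in\partial f(z(\alpha+u))$.

On $U$ we have $\|z(\alpha+u)-z_0\|_\infty\le\omega$. So (5) gives (i), and Lemma 1(c) gives (ii).

Under (B), the oscillations of $g_u$ and $A_u$ on a cube are at most $2$ and $3\kappa^7K\delta$. Under (C), they are at most $\kappa^4K\delta$ and $2\kappa^3$. Since $K\delta=\omega^2/(32\kappa^6)$, condition (iii) holds in both cases. With high probability, the round lowers $F$ by at least $\omega r/4$.

**A loss-aware round.** Take

$$\gamma=\frac\omega\Lambda,\qquad r=\frac{2^{-14}\omega^2\gamma}{\kappa^8K^2},\qquad \zeta=5\kappa^5r^2,\qquad\delta_0=\frac r{2K},\qquad\tau\le\frac{r^2}{8K}.$$

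The current weights $\alpha$ lie in $\Delta_\gamma$. Write $J=J(\alpha)$, and let $\hat z$ denote reported risks.

*Step 1: the affine map.* Let column $k$ of $\hat A$ be the average of $m$ independent samples of

$$-\big[\hat z(\alpha+\delta_0\xi^{k,1})-\hat z(\alpha+\delta_0\xi^{k,0})\big]/\delta_0 ,$$

and put $\tilde z(u)=\hat z(\alpha)-\hat Au$. Reporting errors contribute at most $2\tau/\delta_0\le r/2$ to an entry. So the entries of $\hat A$ are bounded by $\Lambda$, and $\|\tilde z(u)-z_0\|_\infty\le\omega$ on $U$.

By Hoeffding's inequality, with probability at least $1-p$, the matrix $\hat A$ is within $\omega/2$ of $\mathbb E\,A(\alpha+\delta_0\xi)$. By Lemma 1(a) and (c), it then satisfies (ii).

Let $a,a'$ be the two weight vectors in one sample. Their models are within $\kappa^2K\delta_0$ of $\theta(\alpha)$ and within $\kappa^2\delta_0$ of each other. Since the gradients are $\kappa$-Lipschitz,

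$$\|z(a)-z(a')-J^\top(\theta(a)-\theta(a'))\|_\infty\le\kappa^5K\delta_0^2 .$$

Averaging gives vectors $v_k$ with $\|v_k\|\le\kappa^2$ and $\|\hat Ae_k+J^\top v_k\|_\infty\le\kappa^5r$.

For $u\in U$, put $v=\sum_ku_kv_k$. Then $\tilde z(u)$ is within $3\kappa^5r^2$ of $z_0+J^\top v$, which is within $2\kappa^5r^2$ of $\phi(\theta(\alpha)+v)$. Together with $J\alpha=0$, this gives

$$\phi(\theta(\alpha)+v)\le\tilde z(u)+\zeta\mathbf 1,\qquad \alpha\cdot(\tilde z(u)-z_0)\le\zeta. \tag{6}$$

*Step 2: inducing a target.* Fix $\tilde z=\tilde z(u)$ and $\Gamma\in\{\Delta,\Delta_\gamma\}$. At its iterate $\alpha'\in\Gamma$, the routine Induce finds $\beta\in\Gamma$ maximizing $(\beta-\alpha')\cdot(\hat z(\alpha')-\tilde z)$. It stops if this value is at most $\zeta/2$. Otherwise it moves a fraction $\zeta/(16\Lambda)$ of the way to $\beta$.

The observed slope is accurate within $2\tau\le\zeta/4$. By Lemma 1(a) and (b), each move raises $\alpha'\cdot(z(\alpha')-\tilde z)$ by at least $\zeta^2/(128\Lambda)$. This objective is bounded by $2\Lambda$ in absolute value, so Induce stops after $O(\Lambda^2/\zeta^2)$ retrainings.

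At termination all true slopes are at most $\zeta$. Since $\theta(\alpha')$ minimizes $\mathcal L_{\alpha'}$, the first part of (6) gives $\alpha'\cdot(z(\alpha')-\tilde z)\le\zeta$. Therefore

$$\beta\cdot(z(\alpha')-\tilde z)\le2\zeta\qquad\text{for all }\beta\in\Gamma. \tag{7}$$

*Step 3: evaluating the metric at the target.* For $\Gamma=\Delta$, (7) says that $w=\tilde z+2\zeta\mathbf 1-z(\alpha')$ is nonnegative. Since $\alpha\cdot z(\alpha')\ge\alpha\cdot z_0$, the second part of (6) gives $\alpha\cdot w\le3\zeta$. All coordinates of $\alpha$ are at least $\gamma/K$, so

$$\|z(\alpha')-\tilde z\|_\infty\le3\zeta K/\gamma .$$

The score of $\alpha'$ thus determines $\Phi(u)=f_\gamma(\tilde z(u))$ within $4\zeta K/\gamma\le\omega\delta/32$.

We apply Lemma 3 with $A_u=\hat A$ and $g_u=(1-\gamma)g+\gamma\mathbf 1/K$, where $g\in\partial f(\tilde z(u))$. Replacing $g$ by $g_u$ costs at most $2\gamma\Lambda=2\omega$ in (5), so (i) holds. We verified (ii) in Step 1, and (iii) holds because $\hat A$ is constant. With high probability we obtain $u$ such that

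$$f_\gamma(\tilde z(u))\le f_\gamma(z_0)+\tau-\omega r/4 .$$

*Step 4: returning to $\Delta_\gamma$.* Let $\alpha^+=\mathrm{Induce}(\tilde z(u),\Delta_\gamma)$ and $w=z(\alpha^+)-\tilde z(u)$. Since $f$ is nondecreasing and $1$-Lipschitz on a box,

$$f_\gamma(z(\alpha^+))-f_\gamma(\tilde z(u))\le(1-\gamma)\big(\max_kw_k\big)_++\frac\gamma K\sum_kw_k .$$

If $\max_kw_k<0$, the right side is negative. Otherwise it equals $\max_{\beta\in\Delta_\gamma}\beta\cdot w$, which is at most $2\zeta$ by (7). As $\tau+2\zeta\le\omega r/8$, the round lowers $f_\gamma\circ z$ by at least $\omega r/8$.

**Conclusion.** In both versions, the potential ($F$ or $f_\gamma\circ z$) varies by at most $\Lambda$ over $\Delta$. Take $T=\lceil8\Lambda/(\omega r)\rceil+1$ and $p=1/(20T)$. With probability at least $0.9$, every round that starts with gap above $\varepsilon/2$ lowers the potential by at least $\omega r/8$. Some iterate then has gap at most $\varepsilon/2$, and the best-scoring iterate has gap at most $\varepsilon/2+2\tau\le\varepsilon$.

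The score-only version uses $O(TnKm)$ retrainings, with $T=O(\Lambda^2/\omega^2)$. The loss-aware version uses $O(TnKm\,\Lambda^2/\zeta^2)$. These are the stated bounds. ∎

### A.4 Proof of Theorem 4

We first show that any loss with a jump can reproduce a few model functions exactly. We then build three hard instances from those functions.

**Realizing functions as risks.** If $\ell$ is not $C^1$, let $t_0$ be a point where $\ell'$ jumps. Otherwise let it be a point where $\ell''$ jumps. Let $\mathcal C$ be the convex cone of functions on $[-2,2]$ of the form

$$t\mapsto\text{const}+\int\ell(xt-y)\,d\rho(x,y),$$

where $\rho$ is a finite positive measure on $\{|x|\le1/2,\ |y+t_0|\le1\}$.

Fix a function $v$ that is supported in $[1/4,3/4]$, is $C^\infty$ away from $1/2$, and equals $\frac12(t-\frac12)|t-\frac12|$ near $1/2$.

**Lemma 4.** *The cone $\mathcal C$ contains every quadratic with positive leading coefficient. For all small $c>0$, it contains $t^2+c|t|$ if $\ell$ is not $C^1$, and $t^2\pm cv(t)$ if $\ell$ is $C^1$.*

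*Proof.* Translate $\ell$ so that $t_0=0$. Near $0$, the distributional derivative $\ell''$ (first case) or $\ell'''$ (second case) equals $j\boldsymbol\delta+\chi$. Here $j\ne0$, $\boldsymbol\delta$ is the Dirac mass at $0$, and $\chi$ is bounded.

Choose $r\le1/4$ so that $[-2r,2r]$ contains no other breakpoint and $2r\|\chi\|_\infty\le|j|/4$. On $I=(-r,r)$, define

$$(\mathcal Tp)(w)=j^{-1}\int_I\chi(w-b)\,p(b)\,db .$$

This operator has norm at most $1/4$ on $L^\infty(I)$, so $1+\mathcal T$ is invertible.

*First case.* Here $j>0$. For $a\ge0$, put $p=(1+\mathcal T)^{-1}(1-a\chi/j)$ and

$$u(w)=a\,\ell(w)+\int_I\ell(w-b)\,p(b)\,db .$$

At $a=0$ we have $\|p-1\|_\infty\le1/3$, so $p>0$ for all small $a$. On $I$ we have $u''=aj\boldsymbol\delta+j$. Hence $u(w)+u(-w)=j(w^2+a|w|)+\text{const}$.

*Second case.* Let $\tilde v(w)=v(\frac12+3w/r)$, so that $\tilde v'''=j'\boldsymbol\delta+\chi_1$ with $\chi_1$ bounded. For real $a$, let $a_+$ and $a_-$ be the positive and negative parts of $aj'/j$. Put

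$$h(w)=j^{-1}\int_I\chi(b-w)\,db,\qquad p=(1+\mathcal T)^{-1}\Big(1+h+\frac{a\chi_1-a_+\chi+a_-\chi(-\,\cdot)}{j}\Big),$$

$$u(w)=a_+\ell(w)+a_-\ell(-w)+\int_I\ell(w-b)\,p(b)\,db+\int_I\ell(b-w)\,db .$$

At $a=0$ we have $p-1=(1+\mathcal T)^{-1}(h-\mathcal T1)$, whose norm is at most $2/3$. So $p>0$ for all small $|a|$. Differentiating three times gives $u'''=a\tilde v'''$ on $I$. Thus $u-a\tilde v$ is a polynomial of degree at most two. When $a=0$, we have $u''(0)\ge\int_I\ell''>0$, so $u(w)+u(-w)$ is a positive multiple of $w^2$ plus a constant.

In both cases we may substitute $w=s(t-t_1)$, for any $t_1$ and any $s>0$ that maps $[-2,2]$ into $I$. The resulting features and labels lie in the permitted range. Applied to $w^2$, this gives all the stated quadratics. Taking $t_1=0$ in the first case gives $t^2+c|t|$.

Taking $t_1=1/2$ and $s=r/3$ in the second case gives $\pm av$ plus a polynomial of degree at most two. Adding a suitable quadratic gives $Ct^2\pm av$ for every large $C$. ∎

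Each instance below has model risks $\phi^\circ_k$ on a box $[-2,2]^D$, with $\phi_k^\circ(0)=O(1)$ and a size parameter $d=\Theta(K)$. In each, $\phi_k^\circ-\|\theta\|^2/(4d)$ is a nonnegative combination, with total coefficient $O(1)$, of functions $q(\langle b,\theta\rangle)$ with $\|b\|_1\le1$.

Up to constants, the functions $q$ come from a fixed polytope in $\mathcal C$. In (a), they are $t^2/4\pm c_1v$ and $(1-t)^2$. In (b) and (c), they are $q_2t^2+q_1t+q_0|t|$, with $q_2\in[1/4,1]$, $|q_1|\le1$, and $q_0\ge0$ below a small constant. Their representing measures therefore have bounded mass.

Consequently there are constants $c_0>0$ and $C_0$ such that, for every $0\le\lambda\le c_0/(2d)$, some instance of (1) satisfies

$$\phi_k=C_0+c_0\,\phi_k^\circ\quad\text{on }[-2,2]^D. \tag{8}$$

To see this, represent $c_0\phi^\circ_k-\frac\lambda2\|\theta\|^2$, up to a constant, by examples of total mass $O(c_0)$. Put the remaining mass on one example with $x=0$. Take $C_0$ in the interior of $\ell([t_0-1,t_0+1])$. If $c_0$ is small, the label of the last example can be chosen to give exactly the constant in (8).

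The model risks are strongly convex. So a minimizer of a weighted model risk that lies in the interior of the box is the unique global minimizer of the corresponding convex objective in (1). Given a model cost $f^\circ$, we use the metric $\Psi(z)=-C_0-c_0f^\circ((z-C_0\mathbf 1)/c_0)$. This multiplies differences in cost by $c_0$, so we work with the model instances from now on.

**The hiding argument.** Each instance depends on a random secret. We will give a reference response to each $\alpha$ that does not depend on the secret, and prove the following.

> (∗) For each fixed $\alpha$, with probability $1-e^{-\Omega(K)}$, the true response equals the reference response and $\operatorname{gap}(\alpha)>\varepsilon$.

Fix the tuner's coins and run it on the reference responses. Its queries and output are then independent of the secret. For small $c$, a union bound shows that the event in (∗) holds at all of these at most $e^{cK}+1$ points, with probability at least $0.9$. By induction on the queries, the true run is then identical to the reference run, and it fails. Averaging over the coins gives a fixed secret with failure probability at least $0.9$.

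**Proof of (a).** Let $d=K-1$, and let the secret $\sigma$ be uniform in $\{\pm1\}^d$. For a small constant $c_1>0$, put

$$q_\pm(t)=\tfrac12t^2\pm c_1v(t),\qquad\psi(t)=(1-t)^2,$$

$$\phi^\circ_0(\theta)=\frac1d\sum_{j=1}^dq_{\sigma_j}(\theta_j),\qquad\phi_k^\circ(\theta)=\phi^\circ_0(\theta)+\psi(\theta_k)\quad(1\le k\le d).$$

Training separates over coordinates. The trained coordinate $\theta_k\in[0,1)$ solves $q'_{\sigma_k}(\theta_k)=2d\alpha_k(1-\theta_k)$. Equivalently,

$$S_{\sigma_k}(\theta_k)=s_k:=\frac{2d\alpha_k}{1+2d\alpha_k},\qquad\text{where}\quad S_\pm(t)=\frac{t\pm c_1v'(t)}{1\pm c_1v'(t)}. \tag{9}$$

For small $c_1$, each $S_\pm$ is an increasing bijection of $[0,1]$. It fixes $1/2$ and is the identity outside $[1/4,3/4]$. Its one-sided derivative at $1/2$ on side $\pi\in\{+1,-1\}$ is $1\pm\pi c_1/2$.

We now design a metric that cancels the distortion $S_\pm$. On $[0,1]$ let

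$$m_0(w)=\tfrac12w+\tfrac18\big|w-\tfrac14\big|+\tfrac18\big(w-\tfrac14\big)^2,\qquad R(s)=\tfrac12s^2+m_0(\psi(s)).$$

The function $m_0$ is convex, with slopes in $[5/16,13/16]$. So $R$ is convex. Its one-sided derivative at $1/2$ on side $\pi$ is $\pi/8$, and hence its minimum is $R(1/2)$. Define $m_\pm$ on $[0,1]$ by

$$q_\pm(t)+m_\pm(\psi(t))=R(S_\pm(t)),\qquad t\in[0,1]. \tag{10}$$

Outside $\psi([1/4,3/4])$ we have $m_\pm=m_0$. As $c_1\to0$, the functions $m_\pm$ converge to $m_0$ in $C^2$ on each of $[0,1/4]$ and $[1/4,1]$. On both pieces $m_0''=1/4$, and $m_0'$ jumps upward at $1/4$. So for small $c_1$, both $m_\pm$ are convex, with slopes in $[0,1]$.

Let $m_\pm^{+1}$ and $m_\pm^{-1}$ be the restrictions of $m_\pm$ to $[0,1/4]$ and $[1/4,1]$ respectively, each extended to $\mathbb R$ by its tangent lines at the endpoints. Both lie below $m_\pm$ on $[0,1]$. Define

$$E_\sigma=\{\pi\in\{\pm1\}^d:\pi\cdot\sigma\ge-c_1d/4\},\qquad f^\circ(z)=z_0+\max_{\pi\in E_\sigma}\frac1d\sum_{k=1}^dm_{\sigma_k}^{\pi_k}(z_k-z_0).$$

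This is a maximum of convex functions whose gradients lie in the simplex. It is therefore convex, nondecreasing and $1$-Lipschitz.

Fix $\alpha$. Let $\pi_k=+1$ if $s_k\ge1/2$, and $\pi_k=-1$ otherwise. This pattern does not depend on $\sigma$. By Hoeffding's inequality, it lies in $E_\sigma$ except with probability $e^{-c_1^2d/32}$. When it does, it attains the maximum, because $m^{\pi_k}_{\sigma_k}(\psi(\theta_k))=m_{\sigma_k}(\psi(\theta_k))$ for every $k$. Then (9) and (10) show that the trained model has cost

$$\frac1d\sum_kR(s_k)\ \ge\ R(1/2).$$

This value does not depend on $\sigma$, and it is our reference response.

It remains to exhibit a better model. The function $H^\pi_\pm=q_\pm+m_\pm^\pi\circ\psi$ has a $C$-Lipschitz derivative on $[0,1]$, for a constant $C\ge1$. It agrees with $R\circ S_\pm$ on side $\pi$ of $1/2$. Hence

$$H^\pi_\pm(\tfrac12)=R(\tfrac12),\qquad (H^\pi_\pm)'(\tfrac12)=\frac\pi8\Big(1\pm\frac{\pi c_1}2\Big)=\frac\pi8\pm\frac{c_1}{16}.$$

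Take $\theta_k=\frac12-\eta\sigma_k$. For every $\pi\in E_\sigma$,

$$\frac1d\sum_kH^{\pi_k}_{\sigma_k}(\theta_k)\le R(\tfrac12)-\eta\Big(\frac{\pi\cdot\sigma}{8d}+\frac{c_1}{16}\Big)+\frac{C\eta^2}2\le R(\tfrac12)-\frac{c_1\eta}{32}+\frac{C\eta^2}2 .$$

With $\eta=c_1/(32C)$, this model has cost at most $R(1/2)-c_1^2/(2048C)$. This proves (∗) with a constant $\varepsilon$.

**Proof of (b).** Let $d=\lfloor K/2\rfloor$, duplicating one group if $K$ is odd. Let $\sigma$ be uniform in $\{\pm1\}^d$, and write $\theta=(t,s)\in\mathbb R^d\times\mathbb R$. For $k\le d$ and $\pi\in\{\pm1\}$, put

$$\phi^\circ_{k,\pi}=\frac1d\sum_{j=1}^d\Big[\frac{t_j^2}2+\frac{(t_j+s)^2}2+\frac{|t_j|}d\Big]-\frac{t_k}d+\frac{s^2}2+\frac1d\Big[\max\Big(\frac s4,-s\Big)-\frac{\pi\sigma_ks}2\Big].$$

The cost is the mixture risk $\frac1d\sum_k\phi^\circ_{k,\sigma_k}$.

Fix $\alpha$, and let $w_k=\alpha_{k,+}+\alpha_{k,-}$ and $u_k=\alpha_{k,+}-\alpha_{k,-}$. Consider the point

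$$s=0,\qquad t_k=\tfrac12(w_k-1/d)_+ .$$

It satisfies the optimality condition in each $t_k$. The nonsmooth terms are separable, so it is the trained model exactly when it also satisfies the condition in $s$, which is

$$-\tfrac14\le\sum_kt_k-\tfrac12\,\sigma\cdot u\le1 .$$

The upper inequality always holds. For the lower one, let $\bar u$ be $u$ with its coordinates clipped to $[-1/d,1/d]$. Since $|u_k|\le w_k$, we have $\sigma\cdot u\le\sigma\cdot\bar u+2\sum_kt_k$. So the lower inequality holds whenever $\sigma\cdot\bar u\le1/2$. By Hoeffding's inequality, this fails with probability at most $e^{-d/8}$.

When it holds, the trained model, all group risks and the cost are independent of $\sigma$, and the cost is nonnegative. The model $t=0$, $s=1/(8d)$ has cost $s^2-s/(4d)=-1/(64d^2)$. This proves (∗).

**Proof of (c).** Let $d=K$ and

$$\phi_k^\circ(\theta)=B(\theta)-\frac{\theta_k}d,\qquad B(\theta)=\frac1d\sum_{j=1}^d\Big[\frac{\theta_j^2}2+\frac{2|\theta_j|}d\Big].$$

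The secret is a uniformly random set $S$ of $\lfloor d/4\rfloor$ groups, and the cost is $\max_{k\in S}\phi^\circ_k$. The training distributions do not depend on $S$.

The trained model is $\theta_k=(\alpha_k-2/d)_+$, which has fewer than $d/2$ nonzero coordinates. Except with probability $2^{-\lfloor d/4\rfloor}$, some $k\in S$ has $\theta_k=0$. The cost is then $B(\theta)\ge0$, which does not depend on $S$. The model $(2/d)\mathbf 1_S$ has cost at most $-1/(2d^2)$. This proves (∗).

**The standard SVM.** For $\ell(t)=(1-t)_+$, the labels used above satisfy $-y\in[0,2]$. Add a coordinate $\theta_0$, give each example the feature $-y/4$ in that coordinate, and set its label to $0$. In each group, give these examples total mass $1/16$. Put mass $1/2$ on $x=e_0/4$, mass $1/4$ on $x=-e_0/4$, and the rest on $x=0$.

At $\theta_0=4$, the added examples contribute one-sided slopes $-1/16$ and $+1/16$ in $\theta_0$. All other terms contribute at most $1/32+4\lambda<1/16$ in absolute value. So training always sets $\theta_0=4$. This restores the original instance scaled by $1/16$, provided that instance was built with ridge parameter $16\lambda$. ∎

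### A.5 Proofs of Theorem 1 and the Corollaries

**Theorem 1.** If $\ell$ is $C^1$, then $\ell'$ is Lipschitz. The risks (1) are $\lambda$-strongly convex with $O(1)$-Lipschitz gradients, and $\|\nabla\phi_k(0)\|=O(1)$. Hence $\|\theta(\alpha)\|$ and $G$ are $O(1/\lambda)$, so (A) holds with $\kappa=O(1/\lambda+1/\nu)$. If $\ell$ is $C^2$, then $\ell''$ is Lipschitz and (B) holds too.

Theorem 3 now gives all five polynomial entries. Theorem 4(a) gives the exponential entry in the second row. Theorem 4(b) gives the whole third row, since its metric is linear and its tuner is loss-aware. ∎

**Corollary 1.** By the bounds just given and Lemma 1(a), the loss of $\theta(\alpha)$ on any example is $O(\lambda^{-2})$ in absolute value and $\operatorname{poly}(1/\lambda)$-Lipschitz in $\alpha$. It therefore suffices to have accuracy $\tau/2$ on a net of $\Delta$ with $(2/(\lambda\tau))^{O(K)}$ points. Apply Hoeffding's inequality and a union bound over the net and the $J_0$ risks, as in Theorem 2 of Zhao et al. (2019). The net appears only in the analysis. ∎

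**Corollary 2.** Write $-\bar M=\bar f(\bar\phi_1,\dots,\bar\phi_K)$, where the $\bar\phi_k$ are the unregularized risks. After dropping a constant, the added group has risk $\phi_0=\frac\lambda2\|\theta\|^2$. The negative penalized score is $f(\phi_0,\dots,\phi_K)$, where

$$f(z)=z_0+\bar f(z_1-z_0,\dots,z_K-z_0).$$

This function is convex, and its subgradients $(1-\|g\|_1,\,g)$ lie in the simplex. So it defines an admissible metric with $\nu=1$. Theorem 3 optimizes the penalized score within $\varepsilon$. The penalty is nonnegative, and it is at most $\varepsilon/2$ for every model of norm at most $W$. ∎
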